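# Exponential Lower Bounds for Lane Exchange Between Two Truckload Carriers

Claude

*Autonomous unpublished manuscript*

Özener, Ergun, and Savelsbergh proposed four mechanisms by which truckload carriers swap lanes to reduce empty travel. We determine how badly these mechanisms can behave for two carriers with identical costs, on instances whose centralized optimum is a minimum cost flow. If an empty mile costs $\theta\in(0,1]$ times a loaded mile, no allocation has an optimality gap above $\theta$. For every fixed $\delta\in(0,\theta/2)$, we construct road networks with $N$ lanes on which all four mechanisms reach the optimum, but keep a gap of at least $\theta-\delta$ for $2^{\Omega(N)}$ swaps. On road networks, it is PSPACE-complete to decide whether a mechanism ends with a gap of at most $\delta$ or at least $\theta-\delta$. Even on one straight road, cost-reducing exchanges of up to $s$ lanes per carrier can need $2^{\Omega(N/s)}$ steps to realize half of the savings. These constructions use coordinates and road lengths with polynomially many bits. We also show that the general centralized problem is strongly NP-hard for two identical carriers with private lanes in the Euclidean plane.

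**Key words:** carrier collaboration, lane exchanges, local search, lower bounds, PSPACE-completeness.

---

## 1. Introduction

A truck that has delivered a load must often drive empty to its next pickup. Two carriers can avoid some of this travel by trading lanes. A central planner could find the best trade, but competitors may prefer a series of small deals that each of them can check and refuse.

Özener et al. (2011) designed four mechanisms for such deals, with and without information sharing and with and without side payments. In their first set of experiments, the two uninformed mechanisms realized 26% and 30% of the possible savings, and the two informed ones 90% and 95%. Their guarantee on running time is that the mechanisms terminate. We ask how far this guarantee can be strengthened, and whether a better design could avoid the worst cases.

All our results concern two carriers with identical costs, each of which also has private lanes that it cannot trade.

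* **The savings can be almost as large as possible and arrive exponentially late.** On suitable road networks, all four mechanisms stay near the largest possible gap for $2^{\Omega(N)}$ swaps and then reach the optimum. The delay affects every rule that makes only mutually acceptable swaps, whatever information and side payments it uses (Theorem 2). The worst-case number of iterations is therefore $2^{\Theta(N)}$.
* **It is PSPACE-complete to tell whether the savings will arrive.** This holds on road networks for which a planner finds the optimum in polynomial time (Theorem 3).
* **Larger trades do not remove the delay.** On a straight road, exchanges of up to $s$ lanes per carrier can need $2^{\Omega(N/s)}$ steps to realize half of the savings. This remains true if the carriers tolerate interim losses of any prescribed multiple of the savings (Theorem 4).

We also settle a case that Özener et al. leave open. Their hardness result for the centralized problem assumes three or more carriers with different costs, while their experiments use two carriers with identical Euclidean costs. The latter case is already strongly NP-hard (Theorem 1).

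These are worst-case results, and they do not contradict the experiments. In particular, the long runs involve gains that are exponentially smaller than the total savings, as any exponentially long improving run must.

Section 2 gives a small example, and Section 3 discusses earlier work. Section 4 treats the centralized problem. Section 5 proves the lower bounds for lane exchange. Two reductions are deferred to the appendix.

## 2. Marginal Costs as Signals - An Example

Two routes connect cities $u$ and $v$. The first consists of three roads of lengths $2.25$, $1$, and $2.25$, and the second of three roads of lengths $2$, $1$, and $2$. The middle roads carry lanes $e$ and $f$, respectively, directed toward $v$. Carrier A holds $e$ and a private lane $(v,u)$. Carrier B holds $f$, a private lane $(u,v)$, and private reverse copies of $e$ and $f$.

Each carrier drives $4.5$ units empty. Swapping $e$ and $f$ would reduce this to $4$. If A merely dropped $e$, it would drive empty along the shorter route, a distance of $5$. Its marginal cost for $e$ is therefore
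$$1+\theta(4.5-5)=(1-\theta)+0.5\,\theta .$$
Carrier B obtains the same marginal cost for $f$. Each carrier thus sees the gain of $0.5$ in its own data.

We will place many such choices in series and omit some of the connecting roads. The missing roads force lanes to change hands many times, and the marginal costs tell even uninformed carriers which swap comes next.

## 3. Literature Review

Two streams of work are relevant: exchange between carriers or other agents, and lower bounds for local search.

Ergun et al. (2007) introduce the lane covering problem and solve it in polynomial time for one carrier. Özener et al. (2011) introduce the multi-carrier problem and the mechanisms studied here. Gansterer and Hartl (2018) survey carrier collaboration. We know of no earlier superpolynomial lower bound for lane exchange. For agents with general utility functions, Dunne (2005) shows that a reallocation can require exponentially many rational deals, and Dunne and Chevaleyre (2008) prove related reachability problems PSPACE-complete. Those constructions choose the utility functions freely. Here both functions must be routing costs in one metric.

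Exponential runs under every pivoting rule, and PSPACE-hardness of predicting the outcome, are classical in local search (Papadimitriou et al. 1990, Schäffer and Yannakakis 1991). Both can occur when the global optimum is easy to find. Fearnley and Savani (2015) prove hardness of prediction for the simplex method. Kaznatcheev and Volgering (2026) construct Boolean valued constraint problems of pathwidth three in which every ascent from a given assignment is exponentially long.

Our constructions are closest to work on transforming one shortest path into another. Kamiński et al. (2011) give exponential examples, and Bonsma (2013) proves PSPACE-completeness. Wrochna (2018) extends the latter to bounded bandwidth, and Gajjar et al. (2022) allow several consecutive vertices to change at once. We borrow from Wrochna the representation of words by layered paths and the encoding of a tape by overlapping pairs and special letters. Our doubling device is a discrete version of the folding in Nesterov's Chebyshev–Rosenbrock functions (see Gürbüzbalaban and Overton 2012).

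Lane exchange imposes further requirements. Every step must benefit both carriers, two uninformed offers must match, and bundles of nonadjacent lanes must not provide a shortcut. In addition, we make the outcome determine almost the entire possible optimality gap.

## 4. The Two-Carrier Lane Covering Problem

Carriers A and B share a metric $c$ and a repositioning coefficient $\theta\in(0,1]$. In a *road network*, $c$ is the shortest path distance in a connected undirected graph with positive rational lengths. A lane is an ordered pair of locations. Serving a multiset $U$ of lanes costs
$$c(U)+\theta\,(\text{empty mileage of }U).$$
The empty mileage is the least total length of additional moves that equalize arrivals and departures at every location.

Each carrier has private lanes, and there is a set $L$ of exchangeable lanes. Let $N$ be the number of all lanes and $C$ their total length. An *allocation* is the set $S\subseteq L$ held by A. Let $Z(S)$ be the sum of the two carriers' costs and $Z^*$ its minimum. The *gap* of $S$ is $Z(S)/Z^*-1$. The *savings* available from $S$ are $Z(S)-Z^*$.

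An instance is *balanced* if all $N$ lanes together have as many arrivals as departures at every location.

**Lemma 1.** *Every allocation has gap at most $\theta$. In a balanced instance, both carriers have the same empty mileage $T(S)$, so that $Z(S)=C+2\theta T(S)$. An optimal allocation is then given by a minimum cost flow.*

**Proof** As in Özener et al. (2011), returning empty along every lane shows that $C\le Z(S)\le(1+\theta)C$. In a balanced instance, reversing the empty moves of either carrier balances the other. To minimize $T$, find an integral minimum cost circulation with three kinds of arcs. The private lanes of A have their flow fixed at one, exchangeable lanes have capacity one and cost zero, and empty moves have unlimited capacity and cost $c$. □

Without balance, the problem is hard.

**Theorem 1.** *Finding an optimal allocation is strongly NP-hard for two carriers with private lanes and identical Euclidean costs in the plane.*

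**Proof** The reduction is in the appendix. □

## 5. Limits of Lane Exchange

All instances in this section are balanced. In an *$s$-exchange*, each carrier hands over at most $s$ exchangeable lanes. In a *swap*, each hands over exactly one. An exchange that both carriers accept cannot increase $Z$, because side payments cancel in the sum.

### 5.1. The Four Mechanisms

For $\lambda\in L$, let $m(\lambda)=T(S)-T(S\triangle\{\lambda\})$. The marginal cost of $\lambda$ to its owner is
$$c(\lambda)+\theta\,m(\lambda). \tag{1}$$
Suppose that A gives $e$ and receives $f$, and let $\gamma$ be the decrease in $T$. Before side payments, the payoffs are
$$\pi^A=c(e)-c(f)+\theta\gamma,\qquad \pi^B=c(f)-c(e)+\theta\gamma. \tag{2}$$

We use the following properties of the mechanisms of Özener et al. (2011).

* **NINS** (no information, no side payments). Each carrier offers an exchangeable lane of highest marginal cost.
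* **NIWS** (no information, with side payments). The offers are the same. Each comes with a payment given by a common function of the lane's length and marginal cost.
* **WINS** (with information, no side payments). The offers are strategies in a bimatrix game, in which a rejected swap pays zero. If pure equilibria exist, one of highest combined payoff is selected.
* **WIWS** (with information, with side payments). The same rule is applied after payments are attached to lanes. A lane carries a payment only if every swap involving it would otherwise give the other carrier a negative payoff.

The selected swap is executed if both payoffs are nonnegative and their sum exceeds a threshold $\epsilon$. The process then repeats; otherwise it stops. For any given $\epsilon$, we scale each finished construction so that every positive combined payoff exceeds $\epsilon$. Our lower bounds allow arbitrary tie-breaking.

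**Lemma 2.** *Suppose that, at the current allocation, both payoffs in (2) are positive for every swap with $\gamma>0$. Then WINS and WIWS have the same payoff matrix, equal to (2) where $\gamma>0$ and to zero elsewhere. If all exchangeable lanes have equal length, both mechanisms execute a swap of maximum $\gamma$ whenever that maximum is positive.*

**Proof** A lane involved in a swap with $\gamma>0$ carries no payment. A swap with $\gamma\le0$ is rejected whatever the payments. With equal lengths the two payoffs coincide, so a largest entry is a pure equilibrium. □

### 5.2. From Words to Road Networks

A *chain* has positions $1,\dots,n$, where $n\ge2$, and a finite set of letters for each position. Some pairs $(a,b)$ of letters at positions $i$ and $i+1$ are *allowed* and have a rational cost $\phi_i(a,b)\ge0$. A *word* $x$ has one letter per position, with all consecutive pairs allowed. Its cost is $\Phi(x)=\sum_i\phi_i(x_i,x_{i+1})$.

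We assume that every letter occurs in a word; other letters can be deleted in polynomial time. By scaling, we also assume that $\Phi(x)<1$ for all words. A nonempty set of letters at position 1 is designated as the *keys*. A word is *open* if it starts with a key.

A *move* turns a word into another word by changing one letter. Its *gain* is the decrease in $\Phi$, and it is *improving* if the gain is positive. A word is *untied* if all its improving moves of maximum gain occur at one position.

**Lemma 3.** *Consider a chain with $W$ letters in total, an integer $s\ge1$, and $\delta\in(0,\theta)$. In time polynomial in the size of the chain, $s$, and $1/\delta$, one can construct a balanced road network instance with $O((W+ns)/\delta)$ lanes, whose exchangeable lanes have equal length. Each word $x$ corresponds to an allocation $S(x)$, and the following hold.*

*(a) Every $S(x)$ has gap at least $\theta-\delta$.*

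*(b) Suppose that $x$ differs from every open word in at least $s$ positions. Then any $s$-exchange from $S(x)$ that does not increase $Z$ leads to some $S(y)$, where $y$ differs from $x$ in at most $s$ positions.*

*(c) Suppose that $x$ is untied and not open. At $S(x)$, each of the four mechanisms performs the swap corresponding to an improving move of maximum gain, or stops if there is no improving move.*

*(d) If $x$ is open, each mechanism started at $S(x)$ ends with gap at most $\delta$. It ends with gap zero if $\Phi(x)=0$.*

**Proof** *The network.* Put $R=2s+1$ and $D=(n+1)R$. The integer $M$ is chosen below. We orient the roads for reference, but all can be driven both ways.

* Each letter has its own unit road. For each allowed pair $(a,b)$, a *connector* of length $R+\phi_i(a,b)$ leads from the head of $a$ to the tail of $b$.
* Connectors of length $R$ lead from all heads at position $n$ to a node $v$. A *return road* of length $D+2R$ leads from $v$ to a node $u$.
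* Two *corridors* leave $u$. The first consists of $2M$ unit roads and ends at $u_1$. The second consists of $2M-1$ unit roads and ends at $u_2$.
* Connectors of length $R$ lead from $u_1$ to every tail at position 1, and from $u_2$ to the tails of the keys.

The connectors form $n+1$ levels.

Every unit road carries a forward lane, and the letter lanes are exchangeable. The first corridor has a set $E_1$ of $M$ exchangeable lanes, and its other $M$ lanes are private to B. The second has a set $E_2$ of $M$ exchangeable lanes, and its other $M-1$ lanes are private to A. Carrier A also has the private lane $(v,u)$. Carrier B has the private lanes $(u,v)$, $(u_1,u)$, and $(u_2,u)$, and a private reverse copy of every letter lane.

The instance is balanced, and every exchangeable lane has length one. Let $S(x)$ consist of $E_1$ and the letter lanes of $x$.

*A formula for $T$.* For an allocation $S$, put $\alpha=|E_1\setminus S|+|E_2\cap S|$. Let $d(S,y)$ be the number of letter lanes on which $S$ and $S(y)$ differ. With $T_0=D+2M-1$, we claim that
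$$T(S)=T_0+\min\Big\{\min_{y}\,[\Phi(y)+d(S,y)]+\alpha,\ \ \min_{y\text{ open}}\,[\Phi(y)+d(S,y)]+1-\alpha\Big\} \tag{3}$$
in each of two cases:

1. $|S\triangle S(x)|\le2s$ for some word $x$.
2. $d(S,x)\le2$ for some open word $x$.

Let $g$ be the 0–1 vector of A's lanes on the roads, with $(v,u)$ placed on the return road. Then $T(S)$ is the minimum of $\sum_r\ell_r|h_r-g_r|$ over integer circulations $h$ of unrestricted sign, where $\ell_r$ is the length of road $r$.

A *tour* sends one unit through a corridor, the letters of a word $y$, and the return road. Through the first corridor it costs $D+\Phi(y)+d(S,y)+2M-1+\alpha$. Through the second, which requires $y$ to be open, it costs $D+\Phi(y)+d(S,y)+2M-\alpha$. Thus the right side of (3) is the cost of the best tour.

Now consider a circulation that is not a tour. A corridor with $a$ lanes of A, $b$ other lanes, and flow $t$ costs $a|t-1|+b|t|\ge\min(a,b)$. The two corridors therefore cost at least $2M-\alpha-1$.

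If the flow on the return road is not one, that road costs at least $D+2R$. Otherwise every connector level has net flow one. If all connector flows were nonnegative, conservation would force a tour. So some level has total absolute flow at least three, and the connectors cost at least $D+2R$. Either way, the circulation costs at least
$$D+2R+2M-\alpha-1.$$
In case 1, the tour through $x$ and the first corridor is cheaper, since $d(S,x)+2\alpha+1\le4s+1<2R$. In case 2, the tour through $x$ and the second corridor is cheaper, since $2R>4$. This proves (3). In particular, $T(S(x))=T_0+\Phi(x)$.

The same argument shows that every circulation costs at least $D$, for any allocation. An open word with $\alpha=2M$ gives $T<D+1$. Hence
$$D\le\min_S T(S)<D+1. \tag{4}$$

*Part (a).* Each of the four lanes $(v,u)$, $(u,v)$, $(u_1,u)$, $(u_2,u)$ has length $O(ns)$, so $C=4M+O(W+ns)$. By (4), the gap of $S(x)$ is at least
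$$\frac{\theta(4M-4)}{4M+O(W+ns)}.$$
A suitable $M=O((W+ns)/\delta)$ with $M\ge1/\delta$ makes this at least $\theta-\delta$.

*Part (b).* The new allocation $S$ differs from $S(x)$ in $\alpha$ corridor lanes and at most $2s-\alpha$ letter lanes. For open $y$ we have $d(S(x),y)\ge2s$, and so $d(S,y)\ge\alpha$. The second entry of the minimum in (3) is therefore at least one.

Since $T(S)\le T_0+\Phi(x)<T_0+1$, the first entry is below one. This forces $\alpha=0$ and $d(S,y)=0$ for some word $y$. Carrier A gave up at most $s$ lanes, so at most $s$ letters changed.

*Part (c).* The argument for (b), with 1 in place of $s$, shows that the cost-reducing swaps are exactly the improving moves, with $\gamma$ equal to the gain. If there are none, every mechanism stops. Otherwise Lemma 2 settles WINS and WIWS.

For NINS and NIWS, apply (3) after transferring one lane $\lambda$. Since $x$ is not open, the second entry is at least two, while the first is at most $\Phi(x)+1$. For a corridor lane this gives $m(\lambda)=-1$. For a letter lane, $d$ is odd. It equals one precisely for $x$ and for the words reached by a move that removes or inserts $\lambda$. Therefore
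$$m(\lambda)=-1+\max\big(\{0\}\cup\{\text{gains of moves involving }\lambda\}\big).$$
Let $i$ be the position of the best moves. By (1), A offers its lane at position $i$, and B offers a best replacement for it. The two lanes have equal lengths and equal marginal costs, so any payments cancel. The swap is executed.

*Part (d).* Call the lanes of $E_1\cap S$ and $E_2\setminus S$ *fresh*. Suppose that $j<M$ swaps of two fresh lanes have been made from $S(x)$, so that $\alpha=2j$. By (3),
$$T(S)=T_0+\Phi(x)+\min(\alpha,1-\alpha).$$
A fresh lane has $m=0$ if $j=0$, and $m=1$ otherwise. A corridor lane that has already been swapped has $m=-1$. A letter lane has $m\le\Phi(x)-1<0$. Thus NINS and NIWS offer fresh lanes with equal marginal costs. Swapping them raises $\alpha$ by two and has $\gamma\ge1$, so the swap is executed.

Every other swap has $\gamma<1$. A swap of two letter lanes leaves $\alpha$ unchanged, so $\gamma\le\Phi(x)$. A swap with exactly one letter lane makes $d\ge1$ and raises $\alpha$ by at most one, so again $\gamma\le\Phi(x)$. Any remaining swap keeps the letters and does not raise $\alpha$, so $\gamma\le0$. Hence WINS and WIWS also swap two fresh lanes.

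After $M$ such swaps, $T=D+\Phi(x)$. By (4), the gap is at most $2\Phi(x)/C\le\delta$, and later swaps only reduce it. □

### 5.3. Exponentially Many Exchanges

We now define the *folding chain* with parameters $k\ge2$ and $s\ge1$. It has $k$ consecutive blocks of $s+1$ positions, so $n=k(s+1)$. The letters at each position are $0,\dots,12$. Letter $a$ at position $i$ sends the *signal*
$$q_i(a)=\begin{cases}\min(a,12-a)&\text{if $i$ is the last position of a block,}\\ \lfloor a/2\rfloor&\text{otherwise.}\end{cases}$$
The signal determines the allowed letters and the *target* at position $i+1$:

| Signal | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| Allowed letters | 0 | 0–6 | 0–6 | 6 | 6–12 | 6–12 | 12 |
| Target | 0 | 0 | 6 | 6 | 6 | 12 | 12 |

The target at position 1 is 12, and this letter is the only key. Write $t_i$ for the target at position $i$, put $w_i=20^{-i}$, and let
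$$\Phi(x)=\sum_{i=1}^n w_i\,|x_i-t_i|<1 .$$
The first term is included in $\phi_1$. The initial word consists of zeros and costs $12w_1$. There is exactly one open word, with twelves in the first block and zeros elsewhere. It is also the only word of cost zero.

**Lemma 4.** *In the folding chain, every word is untied, and every word of positive cost has an improving move. Any sequence of words that starts at the zero word and changes at most $s$ positions per step needs at least $2^{k-1}$ steps to bring a letter of the first block to 6 or more.*

**Proof** Each target is an endpoint of the allowed interval. A move at position $i$ therefore changes the $i$th term of $\Phi$ by a nonzero integer multiple of $w_i$, of size at most $12w_i$. It changes the next term by at most $6w_{i+1}=0.3w_i$. So an improving move at $i$ has gain in $[0.7w_i,\,12.3w_i]$. These intervals are disjoint for different $i$, and hence every word is untied.

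If $\Phi(x)>0$, take the largest $i$ with $x_i\ne t_i$, and move $x_i$ one step toward $t_i$. Its signal changes by at most one. The next letter, if there is one, is at its old target, and the table shows that it remains allowed. The gain is at least $0.7w_i$.

For the last claim, note that each of the properties "at most 6," "at least 6," "equal to 0," and "equal to 12" passes from a letter to all later letters of its block. Let $f_b$ be the last letter of block $b$. In any step, some position of the block is unchanged. Hence $f_b$ is at most 6 both before and after the step, or at least 6 both before and after. So $f_b$ cannot jump over 6.

If $f_b\in\{0,12\}$, then $f_{b+1}=0$. If $f_b=6$, then $f_{b+1}=12$. Call a passage of $f_b$ from 0 to 12, or from 12 to 0, a *stroke*. A stroke visits 6, so it takes at least two steps and, for $b<k$, splits into two strokes of $f_{b+1}$.

When a letter of the first block is at least 6, so is $f_1$, which must then have visited 6. By that time $f_2$ has completed a stroke, and $f_k$ has completed $2^{k-2}$ strokes. This takes at least $2^{k-1}$ steps. □

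**Theorem 2.** *Let $0<\delta<\theta\le1$, $k\ge2$, and $s\ge1$. There is a balanced road network instance with $O(ks^2/\delta)$ lanes and an initial allocation with the following properties.*

*(a) Each of NINS, NIWS, WINS, and WIWS ends at an optimal allocation.*

*(b) After any sequence of at most $2^{k-1}$ $s$-exchanges, none of which increases $Z$, the gap is at least $\theta-\delta$.*

**Proof** Apply Lemma 3 to the folding chain, and start at the allocation of the zero word. By Lemmas 3(c) and 4, each mechanism makes improving moves until it reaches the open word. That word has cost zero, so Lemma 3(d) gives (a).

While all letters of the first block are below 6, the current word differs from the open word in at least $s+1$ positions. By Lemma 3(b), the next exchange then leads to another word and changes at most $s$ positions. By Lemma 4 and induction, this applies to each of the first $2^{k-1}$ exchanges. Lemma 3(a) gives (b). □

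For $s=1$ and fixed $\delta$, the mechanisms make $2^{\Omega(N)}$ swaps. No run exceeds $2^N$ swaps, because allocations cannot repeat, and no gap exceeds $\theta$. Both the order of the exponent and the size of the gap are therefore best possible.

### 5.4. Predicting the Outcome

Carriers facing a long run might hope to compute in advance whether it will pay off. To show that this is hard, we replace the folding chain by a chain that simulates a computation.

**Lemma 5.** *Fix a language in PSPACE. From any input, one can construct in polynomial time a chain and an initial word such that every word reachable by improving moves is untied. Every maximal sequence of improving moves contains an open word if the input is in the language, and none does otherwise.*

**Proof** The construction is in the appendix. □

**Theorem 3.** *Fix a rational $\theta\in(0,1]$, a rational $\delta\in(0,\theta/2)$, and any one of the four mechanisms, with ties broken by lane index. Given a balanced road network instance whose exchangeable lanes have equal length, and an initial allocation, it is PSPACE-complete to distinguish a final gap of at most $\delta$ from a final gap of at least $\theta-\delta$. Hardness holds for every tie-breaking rule.*

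**Proof** By (1) and Lemma 2, an iteration requires polynomially many minimum cost flow computations. Only the current allocation needs to be stored, so the problem is in PSPACE.

For hardness, apply Lemma 3 with $s=1$ to the chain of Lemma 5. By Lemma 3(c), the mechanism follows improving moves until the word is open or no improving move remains. If the input is in the language, it reaches an open word, and Lemma 3(d) applies. Otherwise it stops at some $S(x)$, and Lemma 3(a) applies. □

### 5.5. Exchanges on a Straight Road

The exponential delay does not require an intricate network. On a line, private lanes can take the place of the missing connectors.

**Theorem 4.** *Let $k\ge2$, $s\ge1$, and $K\ge1$. There is a balanced instance with $O(ks)$ lanes on a line, and an initial allocation with positive savings, such that the following hold.*

*(a) Every maximal sequence of cost-reducing swaps ends at an optimal allocation.*

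*(b) Consider any sequence of $s$-exchanges during which $Z$ never exceeds its initial value by more than $K$ times the initial savings. It needs at least $2^{k-1}$ exchanges to realize half of those savings.*

*There is also such an instance on two parallel lines in the Euclidean plane, on which WINS and WIWS end at an optimal allocation.*

**Proof** *The line.* We realize the folding chain. A *valve* is an interval of length $2K$ with a private lane of A over one of its halves. It is a left or right valve according to the direction of that lane.

Place zones $1,\dots,n+1$ from left to right, with an interval of length $2K$ between consecutive zones. Zone 1 has pickup points $p_0,\dots,p_{12}$, spaced $w_1$ apart. Zone $n+1$ is a single point. Each zone $i$ with $2\le i\le n$ has pickup points $p_0,\dots,p_{12}$ and delivery points $o_0,\dots,o_6$. For $r=0$ and then $r=1$, it contains in order:

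1. a left valve from $p_{6r}=o_{3r}$ to $o_{3r+1}$;
2. six intervals of length $w_i$ from $o_{3r+1}$ to $o_{3r+2}$, separated by $p_{6r+1},\dots,p_{6r+5}$;
3. a right valve from $o_{3r+2}$ to $p_{6r+6}=o_{3r+3}$.

Letter $a$ at position $i$ is an exchangeable lane from $p_a$ in zone $i$ to $o_{q_i(a)}$ in zone $i+1$. For $i=n$, it ends at the final point. Carrier A has a private lane from the final point to $p_{12}$ in zone 1. Carrier B has private reverse copies of all these lanes, including the valve lanes. Initially, A holds the letters of the zero word.

On a line, $T(S)=\int|g|$, where $g$ is the net number of A's lanes crossing a point to the right. Each of the $V$ valves contributes at least $K$, since $g$ differs by one between its halves. The interval between zones $i$ and $i+1$ contributes at least $2K$ unless A holds exactly one letter at position $i$.

Suppose that A holds exactly one letter $x_i$ at each position. Zone 1 then contributes $w_1(12-x_1)$. In each zone $2\le i\le n$, the empty travel consists of the returns of the valve lanes and one move from the delivery point to the pickup point, with opposite moves cancelling. That move adds nothing when it crosses a valve in the valve's direction, and adds $2K$ when it crosses the other way.

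Comparison with the table shows that the move avoids all wrong-way crossings exactly when $x_i$ is allowed. In that case it adds $w_i|x_i-t_i|$. Consequently,
$$T(S)=VK+\Phi(x)\ \text{ if $S$ is the letter set of a word $x$},\qquad T(S)\ge VK+2K\ \text{ otherwise.} \tag{5}$$

Since $\Phi<1\le K$, the sequences in (a) and (b) visit only words. Lemma 4 gives (a). Realizing half of the savings requires $\Phi(x)\le6w_1$, and hence $x_1\ge6$. Lemma 4 then gives (b).

*Two lines.* Raise the even-numbered zones to height $Y$. Projection onto the original line does not increase distances, so $T$ does not decrease. For a word, all empty travel above stays inside the zones, so $T$ is unchanged. Thus (5), (a), and (b) remain valid.

If $X$ is the total width, every exchangeable lane now has length between $Y$ and $Y+X^2/(2Y)$. Choose $Y$ so that $X^2/(2Y)<0.7\,\theta w_n$. Every cost-reducing swap from a word has $\gamma\ge0.7w_n$, so both payoffs in (2) are positive and Lemma 2 applies.

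Suppose that the current word is not optimal. Take a lane $e$ of A that occurs in a cost-reducing swap, and a best reply $f$ of B. Every other exchangeable lane of A belongs to a different position, so its swap with $f$ is rejected. Hence $(e,f)$ is a pure equilibrium with positive payoffs, and neither WINS nor WIWS stops. □

Theorem 4 gives a superpolynomial lower bound whenever $s=o(N/\log N)$. Unlike Theorem 2, it does not make the savings a large part of the total cost. We leave open whether NINS and NIWS can run for exponentially many iterations in the Euclidean plane.

## Appendix. Complexity Proofs

**Proof of Theorem 1.** We reduce from 3-Partition, which is strongly NP-complete (Garey and Johnson 1979). The input consists of $3t$ integers $a_i$ with $0<a_i<\beta$ and sum $t\beta$. The question is whether they can be divided into triples of sum $\beta$.

For each triple of indices $\{i,j,l\}$ with $a_i+a_j+a_l=\beta$, choose a different positive multiple $r$ of $\beta+1$. Create a *group* of four exchangeable lanes:
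$$(0,r)\to(a_i,\,r+a_i),\qquad (0,\,r+a_i)\to(a_j,\,r+a_i+a_j),$$
$$(0,\,r+a_i+a_j)\to(a_l,\,r+\beta),\qquad(\beta,\,r+\beta)\to(0,r).$$
Give A a private lane $(a_i,0)\to(0,0)$ for each $i$, and $t$ private copies of $(0,0)\to(\beta,0)$.

Let $H$ be the number of lanes so far, and let the integer $Y$ exceed all their heights. In each column $x$ that they use, give A $H$ private copies of $(x,Y)\to(x,-1)$. In each row $y$ used by a group, give B $H$ private copies of $(\beta+1,y)\to(-1,y)$. Let $\Gamma$ be the total length of these added lanes.

The empty mileage of A is at least the net downward displacement of its lanes. That of B is at least the net leftward displacement of its lanes. Every exchangeable lane has equal horizontal and vertical displacements, and these sum to zero over each group. So the total empty mileage is at least $\Gamma$ for every allocation. Equality holds exactly when A can reposition using only vertical upward moves, and B using only horizontal rightward moves.

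This requires A's arrivals and departures to be equal in each column, and B's to be equal in each row. These conditions also suffice. The $H$ arrivals at the bottom of a column keep the cumulative surplus nonnegative all the way up, and the same holds along a row.

The four rows of a group belong to no other group, and they link its lanes in a cycle. The row conditions therefore say that each group goes entirely to one carrier. The column conditions then say that A takes $t$ groups, which together contain every value as often as the input does. Such groups exist exactly when the 3-Partition instance has a solution.

The loaded mileage is constant, so an optimal allocation satisfies these conditions whenever some allocation does. The conditions can be checked by counting, and all coordinates are polynomially bounded in $t$ and $\beta$. □

**Proof of Lemma 5.** Let a deterministic Turing machine $\mathcal M_0$ decide the language in polynomial space. On the given input it halts within $2^k-1$ steps, for some polynomially bounded $k$. We let its halting configurations repeat.

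*A machine with decreasing weight.* We build a machine $\mathcal M$ with polynomially many cells $1,\dots,\ell$. From left to right, they hold a *gate* cell, a marked configuration of $\mathcal M_0$, an origin, counter bits $0,\dots,k-1$, and an end marker. All bits are initially one. The head starts at the origin and moves one cell in every step. It repeats four phases:

1. Move right to the first bit equal to one, and clear it.
2. Move left to the origin, setting the lower bits to one.
3. Sweep left over the stored configuration.
4. Sweep right to the origin.

Phases 3 and 4 together carry out one step of $\mathcal M_0$. If phase 1 reaches the end marker, phase 5 begins. The head moves left over the stored configuration, enters the gate if and only if that configuration is accepting, and halts. The state records the phase and the number of steps modulo 3.

The *content* of a cell is its symbol, together with the state if the head is there. We give each content of each cell a weight $\omega$. Put $E=5\ell$. Bit $j$ weighs $2^jE$ when it equals one, and all other symbols weigh zero. The head adds two terms to its cell:

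* Its *fuel* is zero in phases 1 and 5, and $E$ in phases 3 and 4. In phase 2 it is $2^{j+1}E$ on bit $j$, where the origin counts as bit $-1$, and zero elsewhere.
* Its *timer* in phase $p$ is $(5-p)\ell$ plus the number of cells ahead of it in the direction of that phase.

The bit weights and the fuel have a constant sum, except for a drop of $E$ when phase 4 gives way to phase 1. The timer rises by less than $E$ in that step, and falls by at least one in every other step. Multiply all weights by five and add two to each. The total weight now falls by at least five in every step of the run.

*The chain.* Add blank cells $0$ and $\ell+1$, whose contents are fixed. Position $i$, for $1\le i\le\ell+1$, lies between cells $i-1$ and $i$. An *ordinary* letter shows one content for each of these cells, at most one of them with a head. The keys are the letters at position 1 that show a head in the gate.

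Consider a transition $\rho$ that takes the head across position $i$, where $2\le i\le\ell$. Let it change the departed cell from $a$ to $a'$ and the entered cell from $b$ to $b'$, so that $a$ and $b'$ carry heads. It gives two *special* letters at position $i$. The letter $\rho^1$ shows $\{a\}$ and $\{b,b'\}$ for the two cells. The letter $\rho^2$ shows $\{a,a'\}$ and $\{b'\}$.

Two consecutive letters are allowed if at least one is ordinary and the content it shows for their common cell is also shown by the other. Every word thus defines a tape. The cost of a pair is a charge for its common cell. Between two ordinary letters, the charge is the weight of the content. Next to a special letter, it is as follows:

| Letter | Departed cell | Entered cell |
|---|---|---|
| $\rho^1$ | $\omega(a)$ | $\omega(b)-1$ for content $b$; $\omega(b)-2$ for content $b'$ |
| $\rho^2$ | $\omega(a')+2$ for content $a$; $\omega(a')+1$ for content $a'$ | $\omega(b')$ |

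A machine step from total weight $U$ to $U'\le U-5$ corresponds to five improving moves:

| Stage | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| Letter | ordinary | $\rho^1$ | $\rho^1$ | $\rho^2$ | $\rho^2$ | ordinary |
| Contents | $a,b$ | $a,b$ | $a,b'$ | $a,b'$ | $a',b'$ | $a',b'$ |
| Cost | $U$ | $U-1$ | $U-2$ | $U'+2$ | $U'+1$ | $U'$ |

The initial word is the ordinary word of the initial tape.

*All improving moves follow the run.* Every special letter is adjacent to a head, and no two special letters are consecutive. A move can change the content of a cell only if the letter on the other side of that cell is special.

First suppose that the tape is a configuration of the run, with weight $U$. There is at most one special letter, so the word has one of three forms.

* It contains some $\tau^2$ and costs $U+1$. The only tape-changing move raises the cost to $U+2$. Every improving move therefore replaces $\tau^2$ and keeps the tape. Replacing it by the ordinary letter is such a move.
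* It is ordinary and costs $U$. The only improving move inserts $\rho^1$ for the next transition. There is none if the machine has halted.
* It contains $\rho^1$ for the next transition and costs $U-1$. The only improving move leads to stage 2.

Now suppose that the tape is that of stages 2 and 3, with two adjacent heads. The letter between them must be special, so all other letters are ordinary. The step counts modulo 3 identify the departed cell, and the contents $a$ and $b'$ then determine $\rho$. Hence stages 2 and 3 are the only words with this tape. From each, the only improving move leads to the next stage.

Thus all improving moves from a reachable word occur at one position, and every maximal improving sequence simulates the entire run. It contains an open word exactly when the head enters the gate, that is, when $\mathcal M_0$ accepts.

Finally, delete the unused letters and scale the costs so that $\Phi<1$. Some key remains, because any tape with a single head in the gate has an ordinary word. □
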